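# The Optimal Trade-off between Unit Clauses and Long Clauses in MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asano and Williamson gave a family of algorithms for MAX SAT with performance guarantee $a$ on unit clauses and at most $1-a^k(1-\frac1k)^k$ on clauses of length $k$. We determine the best possible version of this trade-off for long clauses. We show that there is a constant $k_0$ such that, for every rational $a\in[\frac89,1]$, a single randomized polynomial-time algorithm has guarantee $a$ on unit clauses and
$$1-a^k\Big(1-\frac1{k-1}\Big)^k$$
on clauses of every length $k\ge k_0$, up to an arbitrarily small additive error. Assuming the Unique Games Conjecture and $RP\ne NP$, no algorithm with guarantee $a$ on unit clauses does better on even one of these lengths.

Under the same assumptions we obtain two exact results for clauses of unbounded length. The first is the optimal trade-off between unit clauses and all other clauses, for $a$ sufficiently close to 1. The second is the approximation threshold for every set of lengths that consists of 1 and sufficiently large numbers. The constant $k_0$ is not explicit.

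## 1 Introduction

An instance of MAX SAT is a collection of weighted clauses, each a disjunction of literals on distinct variables. We seek a truth assignment that satisfies as much weight as possible. Let $W$ be the total weight, and let $W_k(x)$ be the weight of the clauses of length $k$ satisfied by the assignment $x$. In MAX $K$-SAT, all clause lengths belong to the set $K$.

Yannakakis [21] and Goemans and Williamson [8] gave $\frac34$-approximation algorithms. Semidefinite programming then led to guarantees of .7584 [9], .7846 [1], .7968 [3] and, recently, $\frac56$ [6]. The threshold is $\frac78$ for MAX 3SAT [11, 14]. Under the Unique Games Conjecture (UGC) [15], a proof of which was announced in [18], it is about .9401 for MAX 2SAT [5]. Each single clause length admits a guarantee of at least $\frac78$. Nevertheless, Brakensiek, Huang, Potechin and Zwick [4] showed under the UGC that the lengths $1,3,4,5$ together do not. Different lengths therefore compete with one another.

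Asano and Williamson [1] approached this competition by analyzing an algorithm on each length separately. Let us call a sequence $(\gamma_1,\gamma_2,\dots)$ an *achievable profile* if some randomized algorithm, given an instance and $\eta>0$, runs in time polynomial in the input size and $1/\eta$ and has expected value at least
$$\sum_k\gamma_kW_k(x)-\eta W\qquad\text{for every assignment }x.$$
Their algorithm solves a linear program and independently makes each literal of value $p$ true with probability
$$f^a(p)=\begin{cases}1-a(1-p)&\text{if } p\le1-\frac1{2a},\\ \frac12&\text{if } 1-\frac1{2a}\le p\le\frac1{2a},\\ ap&\text{if } p\ge\frac1{2a}.\end{cases}$$
They prove [1, Theorem 2.1] that a clause of length $k$ is satisfied with probability at least $\gamma^a_k\min\{1,\sum_ip_i\}$, where $\gamma_1^a=a$ and, for $k\ge2$,
$$\gamma^a_k=1-\max\Big\{a^k\Big(1-\frac1k\Big)^k,\ \frac{a^{k-1}}2\Big(1-\frac{1-1/(2a)}{k-1}\Big)^{k-1}\Big\}.$$

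In this paper we find the best guarantees on long clauses that are compatible with $\gamma_1=a$. Put
$$M_k=\Big(1-\frac1{k-1}\Big)^k,\qquad k\ge3.$$

**Theorem 1.1** For every $\varepsilon>0$ there is a $k_0$ such that, for every rational $a\in[\frac89,1]$, the following profile is achievable:
$$\gamma_1=a,\qquad \gamma_k=\max\{\gamma^a_k-\varepsilon,\ 1-a^kM_{k_0}\}\ \ (2\le k<k_0),\qquad\gamma_k=1-a^kM_k\ \ (k\ge k_0).$$

**Theorem 1.2** Assume the UGC and $RP\ne NP$. Let $k\ge3$ and $0<a\le1$. Every achievable profile with $\gamma_1\ge a$ has $\gamma_k\le1-a^kM_k$, even if only instances of MAX $\{1,k\}$-SAT are considered.

Figure 1 compares these bounds with the earlier ones.

| | unit clauses | clauses of length $k$ |
|---|---|---|
| Goemans–Williamson [8], as analyzed in [1] | $a$ | $1-(a-\frac{2a-1}k)^k$ |
| Asano–Williamson [1] | $a$ | $\gamma_k^a\le1-a^k(1-\frac1k)^k$ |
| this paper ($a\ge\frac89$, all $k\ge k_0$ at once) | $a$ | $1-a^k(1-\frac1{k-1})^k$ |
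| upper bound† | $a$ | $1-a^k(1-\frac1{k-1})^k$ |

Figure 1: Guarantees by clause length. † assumes the UGC and $RP\neq NP$.

The two theorems say that, for $a\ge\frac89$, long clauses do not compete with one another at all. Once $a$ is fixed, one algorithm is optimal for infinitely many lengths at the same time. This yields exact answers for instances with clauses of unbounded length.

**Corollary 1.3** Assume the UGC and $RP\ne NP$. There is an $a_0<1$ such that, for rational $a\in[a_0,1]$, the largest $\gamma$ for which $(a,\gamma,\gamma,\dots)$ is achievable is
$$\Gamma(a)=1-\sup_{k\ge3}a^kM_k .$$

As $a\to1$ we have $\Gamma(a)=1-\frac1e+\frac{\sqrt6}e\sqrt{1-a}+O(1-a)$. The profile of [1] has $\sqrt2$ in place of $\sqrt6$.

**Corollary 1.4** Assume the UGC and $RP\ne NP$. Let $K$ be a finite or infinite set containing 1 whose second smallest element $k$ is sufficiently large. Then the approximation threshold of MAX $K$-SAT is the root $\alpha\in(0,1)$ of $\alpha+\alpha^kM_k=1$.

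Halperin and Zwick [10] studied MAX $\{1,4\}$-SAT, whose threshold is still open. We know of no earlier exact threshold for a set containing both 1 and a length above 3. For each finite $K$, Raghavendra's theorem [19] identifies the threshold with an integrality ratio, but it does not evaluate that ratio.

Our algorithm keeps the marginal probabilities $f^a(p)$. It correlates the nearly integral variables by multiplying their small probabilities by log-normal factors. If two literals have correlation $\rho$ in the semidefinite relaxation, the logarithms of their factors have covariance approximately $2\rho+1.68\rho^3$. The linear term is tuned to cancel the first-order change in the failure probability at the extremal configurations. The cubic term is what allows the same rounding to serve consecutive lengths.

Several ingredients come from earlier work. Rounding through a function of Gaussian projections is the method of Feige and Langberg [7]. We use the spanning-tree relaxation of Deng [6], which rests on the inequality of Hunter [12] and Worsley [20]. Our comparisons of covariance matrices follow Kahane [13]. Theorem 1.2 is an application of the method of Austrin and Mossel [2]. The new contribution is the rounding and its exact analysis.

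We do not improve the overall guarantee for unrestricted MAX SAT, whose hardest known instances involve short clauses. The constants $k_0$ and $a_0$ come from a limiting argument and are not explicit.

Section 2 defines and analyzes the rounding of small probabilities. Section 3 turns it into an algorithm for MAX SAT. Section 4 proves the upper bound and the corollaries.

## 2 Rounding Small Probabilities

Throughout, $b=.84$ and $v=2+2b$. Let $\xi$ equal $\frac43$ with probability $\frac34$ and 0 otherwise, and put
$$\psi(t)=E e^{-\xi t}=\tfrac14+\tfrac34e^{-4t/3}.$$
For a number $\ell>0$, let $G$ be a centered Gaussian of variance $\ell^2(1+b)$, independent of $\xi$. Put $X=e^{G-\operatorname{Var}G/2}$ and $Y=\xi X$. For small $p$, define $c=c(p)$ and $\ell=\ell(p)$ by
$$Ee^{-cY}=1-p,\qquad \ell\,E[cYe^{-cY}]=p\sqrt{2(1-p)}.\tag1$$
After division by $p$, these equations are smooth in $(p,c/p,\ell)$ for $p\ge0$, with nonsingular Jacobian at the solution $(0,1,\sqrt2)$. By the implicit function theorem, $c$ and $\ell$ are smooth on an interval $[0,p_0]$, and
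$$c(p)=p+\tfrac12\kappa p^2+O(p^3),\qquad \ell(p)=\sqrt2+O(p),\qquad\text{where }\kappa=\tfrac43e^v=\lim_{p\to0}EY^2 .$$

A *configuration* is a probability distribution $\mu$ on the subsets of $[k]$, regarded as the set of true literals of a clause. Its *marginals* are $p_i=\mu\{S:i\in S\}$, and we write
$$p_{ij}=\mu\{S:i,j\in S\},\qquad s=\sum_ip_i,\qquad z=1-\mu(\emptyset).$$
Literals with $p_i=0$ are ignored in the following definitions. Put $c_i=c(p_i)$, $\ell_i=\ell(p_i)$ and
$$\rho_{ij}=\frac{p_{ij}-p_ip_j}{\sqrt{p_i(1-p_i)p_j(1-p_j)}},\qquad K_{ij}=\ell_i\ell_j(\rho_{ij}+b\rho_{ij}^3).\tag2$$
The matrix $K$ is positive semidefinite by the Schur product theorem. Let $(G_i)$ be centered Gaussians with covariance $K$, and let the $\xi_i$ be independent copies of $\xi$. Set $X_i=e^{G_i-K_{ii}/2}$, $Y_i=\xi_iX_i$, and
$$\Lambda=\sum_ic_iY_i,\qquad P=Ee^{-\Lambda}=E\prod_i\psi(c_iX_i).$$
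Thus $P$ is the probability that the clause fails if, given the Gaussians, literal $i$ is false with probability $\psi(c_iX_i)$.

The configuration $\mu_k$ puts mass $h^2$ on $[k]$ and mass $h-h^2$ on each singleton, where $h=1/(k-1)$. Its literals are pairwise independent with marginals $h$, so it has $z=1$ and $P=M_k$. The main result of this section is that $\mu_k$ is the worst configuration.

**Theorem 2.1** For every sufficiently small $p_*>0$ there is a $k_1$ such that every configuration on $k$ literals with marginals at most $p_*$ satisfies
$$P\le e^{-z}\qquad\text{and}\qquad P\le M_{\max\{k,k_1\}}\,e^{\frac32(1-z)}.$$

We prove it through four lemmas. Lemma 2.2 is an inequality for the limit of small marginals. Lemma 2.3 uses it to locate the worst configurations approximately. Lemma 2.4 shows that they are exactly symmetric, and Lemma 2.5 treats the symmetric case.

Regard $P$ as a function of $(c_i)$ and $K$, and write $\partial_i=\partial/\partial c_i$. Gaussian integration by parts gives the identities behind Kahane's inequality [13]:
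$$\frac{\partial P}{\partial K_{ij}}=c_ic_j\,\partial_i\partial_jP\quad(i\ne j),\qquad\frac{\partial P}{\partial K_{ii}}=\frac12c_i^2\,\partial_i^2P.\tag3$$
They hold along any smooth path of positive semidefinite matrices, and also if every $\xi_i$ is replaced by 1. For each $n$, the derivatives $\partial_{i_1}\cdots\partial_{i_n}P=(-1)^nE[Y_{i_1}\cdots Y_{i_n}e^{-\Lambda}]$ are uniformly bounded. In particular, $P$ is nondecreasing in each entry of $K$.

For $0\le\rho<1$ and a standard Gaussian $Z$, let
$$w(\rho)=2(\rho+b\rho^3),\qquad L(\rho)=E\exp\Big(-\frac{e^{\sqrt{w(\rho)}Z-w(\rho)/2}}{1-\rho}\Big).$$

**Lemma 2.2** The function $L$ is strictly decreasing, and $L(0)=1/e$.

**Proof:** The value at 0 is clear. Fix $\rho\in(0,1)$, and put $w=w(\rho)$, $r=3b\rho^2$ and $x=-\ln(1-\rho)-w/2$. Then $L=Ee^{-e^y}$ for a Gaussian $y$ with mean $x$ and variance $w$. Also
$$L'(\rho)=-\frac{E[e^ye^{-e^y}]}{1-\rho}+(1+r)E[e^{2y}e^{-e^y}].$$
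Let $E_t$ denote expectation for the density proportional to $\exp((1+t)y-e^y-(y-x)^2/(2w))$, and let $g(t)=E_te^y$. We must show that
$$g(0)<\bar g:=\frac1{(1-\rho)(1+r)}.$$
Suppose that $g(0)\ge\bar g$.

Integration by parts gives $E_ty=x+w(1+t-g(t))$. Differentiating, $\operatorname{Var}_ty=w(1-g'(t))$, and so $g'\le1$. The Cramér–Rao inequality gives $\operatorname{Var}_ty\ge w/(1+wg(t))$. Moreover $\ln g(t)=\int_t^{t+1}E_\tau y\,d\tau$, so $g$ is increasing. For $t\ge0$, Jensen's inequality now gives
$$g'(t)=g(t)\int_t^{t+1}\operatorname{Var}_\tau y\,d\tau\ge\frac{wg(t)}{1+wg(t)+w/2}\ge\beta:=\frac{w\bar g}{1+w\bar g+w/2}.$$
Therefore
$$\ln g(0)=\int_0^1E_\tau y\,d\tau\le x+w\Big(\frac32-g(0)-\frac\beta2\Big).$$
Using $g(0)\ge\bar g$, we obtain
$$\ln(1+r)\ge\frac w2\big(2(\bar g-1)+\beta\big).\tag4$$

Multiply (4) by $2(1+r)/(\rho w)$, where $w=2\rho(1+r/3)$. We have $\ln(1+r)\le r/\sqrt{1+r}$ and $\sqrt{1+r}\,(1+r/3)\ge1+5r/6$. Hence the left side becomes at most $3b(1+r/6)\le2.52+1.06\rho^2$. The right side becomes
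$$\frac2{1-\rho}-5.04\rho+\frac{(1+r)\beta}\rho .$$
Since $w\ge2\rho$ and $r\ge\frac52\rho^2$,
$$\frac\rho{(1+r)\beta}\le\frac\rho{1+\frac52\rho^2}+\frac{1-\rho^2}2\le\frac57 .$$
The last inequality holds because $(\frac3{14}+\frac12\rho^2)(1+\frac52\rho^2)\ge\frac{37}{196}+\frac{39}{28}\rho^2\ge\rho$, where we used $(\rho^2-\frac17)^2\ge0$.

Thus (4) implies $2\le(1-\rho)(1.12+5.04\rho+1.06\rho^2)$. Since $\rho^3\ge.48\rho-.128$, the right side is at most $1.26+3.42\rho-3.98\rho^2<2$. This is a contradiction. $\square$

The next three lemmas concern sequences of configurations with marginals at most $p_*$, where $p_*\to0$. Asymptotic notation refers to such a sequence and is uniform over the literals and sets that occur.

**Lemma 2.3** If $\ln P+\frac32z\ge\frac12-o(1)$, then $z\to1$ and $s\to1$.

**Proof:** The hypothesis gives $P\ge1/e-o(1)$. By convexity, $P\le\max_iE\exp(-Y_i\sum_jc_j)$, which tends to $\frac14$ as $s\to\infty$. Hence $s$ is bounded. Replacing every $c_iY_i$ by $p_iX_i$ then changes $P$ by $O(\sum p_i^2)=o(1)$.

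Call a set $S$ *big* if $\sum_{i\in S}p_i>\sqrt{p_*}$. Since $\sum_S\mu(S)\sum_{i\in S}p_i=\sum p_i^2\le p_*s$, the big sets have total mass $o(1)$. Let $r_ip_i$ be the mass of the big sets containing $i$. Let $\epsilon_{ij}\sqrt{p_ip_j}$ be the mass of the other sets containing $i$ and $j$. Then $\rho_{ij}\le\sqrt{r_ir_j}+\epsilon_{ij}+o(1)$, and by Cauchy–Schwarz,
$$K_{ij}\le\sqrt{w(r_i)w(r_j)}+O(\epsilon_{ij})+o(1),$$
$$\sum_{i,j}p_ip_j\epsilon_{ij}=\sum_{S\text{ not big}}\mu(S)\Big(\sum_{i\in S}\sqrt{p_i}\Big)^2\le s\sqrt{p_*}.$$
So (3) gives $P\le E\exp(-\sum p_i\tilde X_i)+o(1)$, where $\tilde X_i=e^{\sqrt{w(r_i)}Z-w(r_i)/2}$ for a single Gaussian $Z$.

Choose numbers $0\le p_i'\le p_i$, with $p_i'=0$ if $r_i=1$, such that the numbers $y_i=p_i'(1-r_i)$ sum to at most 1. On the event $|Z|\le1$, all $\tilde X_i$ lie between two positive constants. Hence, for a constant $C_0>0$, Hölder's inequality gives
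$$P\le\prod_iL(r_i)^{y_i}-C_0\sum_i(p_i-p_i')+o(1).\tag5$$
Since $\sum p_i(1-r_i)\ge z-o(1)$, we can arrange that $\sum y_i\ge z-o(1)$. Lemma 2.2 then gives $P\le e^{-z}+o(1)$. With the hypothesis, this forces $z\to1$ and $P\to1/e$.

Fix $\theta\in(0,1)$. By (5) and the strictness in Lemma 2.2, $\sum_{r_i>\theta}y_i\to0$. Reset $p_i'$ to 0 whenever $r_i>\theta$, and apply (5) again. We obtain $\sum(p_i-p_i')\to0$, while $\sum p_i'\le1/(1-\theta)$. As $\theta$ is arbitrary and $s\ge z$, we have $s\to1$. $\square$

Call a configuration *symmetric* if it is supported on $[k]$ and the singletons, and all its marginals are equal. For $\delta>0$, put
$$\Theta=\ln P+\tfrac32z-\delta k.$$
The function $P$ is continuous in $\mu$, and $\Theta\le\frac32-\delta k$. So $\Theta$ attains a maximum over all $k$ and all configurations with marginals at most $p_*$.

**Lemma 2.4** Let $p_*\to0$ and $0<\delta\le p_*^2/8$, and let $\mu$ maximize $\Theta$. Then $\mu$ is eventually symmetric, with $k\to\infty$ and $\rho_{12}\to0$.

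**Proof:** All $p_i$ are positive, since a literal with $p_i=0$ could be deleted. Comparison with $\mu_j$ for $j=\lceil1/p_*\rceil+1$ gives $\Theta\ge\frac12-o(1)$. By Lemma 2.3, $s,z\to1$, and in particular $k\to\infty$.

Call a set in the support of $\mu$ *shared* if it has at least two elements. Let $m$ be the total mass of the shared sets, and let $u_i$ be the mass of those containing $i$. Put
$$\omega=s-z=\sum_{S\text{ shared}}\mu(S)(|S|-1)\to0.$$

*Step 1: Derivatives.* This step uses only $p_*\to0$ and $s,z\to1$. Let
$$A_i=\sum_{j\ne i}p_{ij}\sqrt{p_j/p_i},\qquad B_i=\sqrt{p_i}\sum_jp_j^{3/2}.$$
We have $\sum_{j\ne i}p_{ij}\le\omega$ and $p_{ij}\le p_i$, so Cauchy–Schwarz gives $A_i^2\le s\omega$. Thus $\sum_{j\ne i}p_j|K_{ij}|=O(A_i+B_i)=o(1)$, and $\Lambda\to1$ in $L^2$. Consequently, for every random variable $F$,
$$\langle F\rangle:=E[Fe^{-\Lambda}]/P=EF+o(\|F\|_2).\tag6$$

Weighting the probability space by $Y_i$ turns $\Lambda$ into $\Lambda+\sum_jT_j$, where
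$$T_j=c_j(e^{K_{ij}}-1)Y_j\quad(j\ne i),\qquad T_i=c_i(\tfrac43e^{K_{ii}}-\xi_i)X_i.$$
Each of these satisfies $\|T_j\|_2=O(|ET_j|)$. Interpolating linearly between the two sums and arguing as for (6), we get
$$\langle Y_i\rangle=1-\sum_j(1+o(1))ET_j .$$

Let $D_i$ and $H_{ij}$ be the partial derivatives of $\ln P$ with respect to $p_i$ and $p_{ij}$. By (3),
$$D_i=-c'(p_i)\langle Y_i\rangle+\sum_{j\ne i}c_ic_j\langle Y_iY_j\rangle\frac{\partial K_{ij}}{\partial p_i}+O(p_i^2),\qquad H_{ij}=c_ic_j\langle Y_iY_j\rangle\frac{\partial K_{ij}}{\partial p_{ij}}.$$
Differentiating (2) gives
$$p_ip_j\frac{\partial\rho_{ij}}{\partial p_i}=-\Big(\frac12+o(1)\Big)\Big(p_{ij}\sqrt{p_j/p_i}+\sqrt{p_i}\,p_j^{3/2}\Big).$$
Hence $D_i=-1+o(1)$ and $0<H_{ij}=O(\sqrt{p_ip_j})$.

Suppose in addition that $\rho_{ij}=o(1)$ for all $i\ne j$. Up to errors $o(p_i+A_i+B_i)$, we then have $c'(p_i)=1+\kappa p_i$ and $\langle Y_i\rangle=1-(\kappa-1)p_i-2(A_i-B_i)$, and the sum in $D_i$ equals $-(A_i+B_i)$. Therefore
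$$D_i=-1-p_i+A_i-3B_i+o(p_i+A_i+B_i),\qquad H_{ij}=(2+o(1))\sqrt{p_ip_j}.\tag7$$

*Step 2: Optimality conditions.* The feasible $\mu$ form a polytope. So there are multipliers $\lambda_i\ge0$, vanishing unless $p_i=p_*$, and a number $\Psi^*$ such that
$$\Psi(S):=\sum_{i\in S}(D_i-\lambda_i)+\sum_{\{i,j\}\subseteq S}H_{ij}\le\Psi^*$$
for every nonempty $S$, with equality on the support of $\mu$. If $z<1$, then $\Psi^*=-\frac32$.

If $S$ is shared and $i\in S$, then $\Psi(S\setminus\{i\})\le\Psi(S)$ gives $\sum_{j\in S\setminus\{i\}}H_{ij}\ge1-o(1)$. By Cauchy–Schwarz,
$$p_i=\Omega(1/|S|).\tag8$$
Thus every shared set has size tending to infinity, and $u_i=O(\omega p_i)$ for all $i$. Since $p_{ij}\le\sqrt{u_iu_j}$, all off-diagonal $\rho_{ij}$ are $o(1)$, and (7) applies.

Every singleton is in the support, because $u_i<p_i$. Hence $D_i-\lambda_i=\Psi^*\le-1+o(1)$ for every $i$. In particular,
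$$p_j<p_i\quad\Longrightarrow\quad D_j\le D_i.\tag9$$

*Step 3: Splitting literals.* Let $U\subseteq[k]$ contain every shared set. Replace each $i\in U$ by two copies, and divide the mass of $\{i\}$ equally between them. Replace each shared set by the set of all copies of its elements, with half the mass. Put the remaining mass $m/2$ on $\emptyset$. Each copy has marginal $p_i/2$.

We estimate the change in $\ln P$ in three stages. Estimate (6) holds throughout, since the mean of $\Lambda$ tends to 1 and its variance tends to 0.

First replace $c_i\xi_iX_i$ by $\frac12c_i(\xi_i'+\xi_i'')X_i$, one literal at a time, with independent $\xi_i',\xi_i''$. The conditional mean is unchanged, so Taylor's formula gives a change of $\frac14(e^v-\kappa+o(1))p_i^2$.

Next move the covariance matrix linearly to its new value, and use (3).

- The entry between the two copies of $i$ falls from $v+o(1)$ to $o(1)$. This contributes $\frac14(1-e^v+o(1))p_i^2$.
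- For distinct $i,j\in U$, each of the four entries between their copies rises by $\sqrt{p_ip_j}+o(p_i+p_j)$.
- The entries between $U$ and its complement are negative, and they rise.
- The changes on the diagonal contribute $O(p_i^3)$.

Finally, change each coefficient from $c(p_i)/2$ to $c(p_i/2)$. This contributes $\frac14(\kappa+o(1))p_i^2$.

The split cannot increase $\Theta$. Adding the contributions, we conclude that
$$\delta|U|+\tfrac34m\ \ge\ \Big(\frac14-o(1)\Big)\sum_{i\in U}p_i^2+\sum_{\{i,j\}\subseteq U}(p_ip_j)^{3/2}.\tag{10}$$

*Step 4: The support.* We show that $z=1$, that $p_i=(1+o(1))/k$ for all $i$, and that no set other than $[k]$ is shared.

Suppose first that there is no shared set. Then (10) with $U=\{i\}$ gives $p_i<p_*$. So all $\lambda_i$ vanish, $\Psi^*\to-1$, and $z=1$. Since $A_i=0$, relations (7) and (9) show that all $p_i$ agree up to factors $1+o(1)$.

Now let $S$ be shared. From $\Psi(S)=\Psi(\{i\})=\Psi^*$ and (7) we get
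$$(|S|-1)|\Psi^*|=\sum_{\{i,j\}\subseteq S}H_{ij}\le(1+o(1))\Big(\sum_{i\in S}\sqrt{p_i}\Big)^2\le(1+o(1))|S|.$$
Hence $\Psi^*\to-1$ and $z=1$. Moreover, the Cauchy–Schwarz inequality used here is asymptotically tight. This means that the vector $(\sqrt{p_i})_{i\in[k]}$ is within Euclidean distance $o(1)$ of the normalized indicator vector of $S$. So any two shared sets intersect and have asymptotically equal sizes.

If two shared sets $S,T$ were not nested, positivity of the $H_{ij}$ would give $\Psi(S\cap T)+\Psi(S\cup T)>2\Psi^*$. The shared sets therefore form a chain. Let $S_1$ be the smallest of them, and put $N=|S_1|$ and $x_i=Np_i$. Then $\omega=(1+o(1))mN$, and
$$A_i=(1+o(1))\,u_iN/\sqrt{x_i},\qquad u_i\le m,\qquad u_i=m\ \text{ for }i\in S_1.$$

Some $i_0\in S_1$ has $x_{i_0}\to1$. When $u_i=m$, each of the three terms $-p_i$, $A_i$ and $-3B_i$ in (7) is a decreasing function of $x_i$, and a constant-factor change in $x_i$ changes each by a constant factor. Comparing $D_i$ with $D_{i_0}$ in (9), we find that $x_i\le1+o(1)$ for all $i$, and that $x_i=1+o(1)$ for $i\in S_1$. Consequently
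$$B_i=(1+o(1))\frac{\sqrt{x_i}}N,\qquad D_j=-1-\frac4N+\omega+o\Big(\omega+\frac1N\Big)\quad(j\in S_1).$$
Apply (10) with $U$ the largest shared set. Since $m=o(1/N)$, it gives
$$\delta\ge\big(\tfrac34-o(1)\big)N^{-2}.\tag{11}$$
In particular, all marginals are less than $p_*/2$.

Suppose that some $i$ is not in $S_1$, and put $x=x_i$. From $\Psi(S_1\cup\{i\})\le\Psi(S_1)$ we obtain $2\sqrt x\le1+o(1)$. We remove $i$ along a path of configurations indexed by $t\in[0,1]$. Keep $i$ in each set with probability $t$, and spread the mass released from $\{i\}$ evenly over the singletons of $S_1$. The path is feasible and keeps $z=1$, and (7) holds along it. Using $u_i=O(\omega p_i)$ and $A_i=O(\omega)$, we obtain
$$\begin{aligned}\frac{d\ln P}{dt}&=p_iD_i(t)+\sum_{j\ne i}p_{ij}H_{ij}(t)-\frac{p_i-u_i}N\sum_{j\in S_1}D_j(t)\\&=u_i\big(3\sqrt{tx}-1\big)+p_i\Big(\frac{4-tx-3\sqrt{tx}}N-\omega\Big)+o\Big(p_i\omega+\frac1{N^2}\Big).\end{aligned}$$
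The integral over $[0,1]$ is
$$u_i(2\sqrt x-1)-p_i\omega+\frac{x(4-x/2-2\sqrt x)}{N^2}+o\Big(p_i\omega+\frac1{N^2}\Big)\le\frac{23/32+o(1)}{N^2}.$$
By (11), this is less than $\delta$. Deleting $i$ therefore increases $\Theta$, which is impossible. Thus $S_1=[k]$.

*Step 5: Equality of the marginals.* We now have $p_{ij}=m$ for all $i\ne j$, and $\nu:=1+mk^2=o(k)$. Move mass between $\{1\}$ and $\{2\}$ along the segment that exchanges $p_1$ and $p_2$. We show that $P$ is strictly concave on this segment.

The first and second derivatives of an off-diagonal entry $K_{ij}$ with respect to $p_i$ are $O(\nu)$ and $O(k\nu)$. Those of $K_{ii}$ are $O(1)$. By (3), a second derivative of $P$ with respect to two entries of $K$ is $O(k^{-n})$, where $n$ is the number of distinct indices involved. All such terms together contribute $O(\nu^2/k)=o(\nu)$. With primes denoting derivatives in $p_i$, the second derivative of $P$ along the segment is therefore
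$$\sum_{i=1}^2c_i''\partial_iP+(c_1'\partial_1-c_2'\partial_2)^2P+\sum_{i=1}^2\sum_{j\ge3}(c_iK_{ij}''+2c_i'K_{ij}')\,c_j\,\partial_i\partial_jP+o(\nu).$$

By (6), the first two terms are $(-2\kappa+o(1))/e$ and $(2\kappa-2+o(1))/e$. In the third term, $\partial_i\partial_jP\to1/e$. Up to an error $o(\nu)$, the factor in parentheses is the second derivative of $2m\sqrt{p_i/p_j}-2p_i^{3/2}\sqrt{p_j}$, which is $-(mk^2+3)/2+o(\nu)$. The total is
$$-\frac{5+mk^2}e+o(\nu)<0 .$$
Both ends of the segment maximize $P$, so they must coincide. Thus $p_1=p_2$, and the same argument applies to every pair. $\square$

**Lemma 2.5** Along a sequence of symmetric configurations with $k\to\infty$ and $\rho_{12}\to0$, eventually $P\le M_k$.

**Proof:** Put $h=1/(k-1)$ and $\rho=\rho_{12}$. A symmetric configuration with marginal $p\ge1/k$ gives $[k]$ the mass $(kp-1)h$. Substituting in (2) shows that $p=h/(1-\rho)$ and $\rho\ge-h$. Let $\Delta(\rho)=\ln P-\ln M_k$.

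We first expand $\Delta$ at $\rho=0$. Let $a_n$ be the mean of the $n$th derivative of $\psi(cX)/(1-p)$ with respect to $G$. Put $\alpha_1=\ell^2a_1^2$ and $\alpha_2=\ell^2a_2$. By (1),
$$\alpha_1=\frac{2p^2}{1-p},\qquad\alpha_2=-2p+O(p^2).$$
Expanding in the off-diagonal covariance, and sorting pairs of pairs by the size of their intersection, gives
$$\ln P=k\ln(1-p)+\binom k2\alpha_1\rho+\frac12\binom k2\big[\alpha_2^2+2(k-2)\alpha_1\alpha_2-(2k-3)\alpha_1^2\big]\rho^2+O_k(|\rho|^3).$$

Let $u(\rho)=-\ln(1-p)$. Then $\binom k2\alpha_1=ku'(\rho)$. So the first two terms sum to
$$\ln M_k+\tfrac12ku''(0)\rho^2+O_k(|\rho|^3),\qquad\text{where }\tfrac12ku''(0)=1+\tfrac52h+O(h^2).$$
At $p=h$ we have $(k-2)\alpha_1=2h$. The bracket is then
$$(\alpha_2+2h)^2-4h^2-8h^3+O(h^4)=-4h^2-8h^3+O(h^4),$$
and its coefficient is $(1+h)/(4h^2)$. Hence
$$\Delta(0)=\Delta'(0)=0,\qquad\tfrac12\Delta''(0)=-\tfrac12h+O(h^2).\tag{12}$$

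Next we estimate $\Delta'''$ between 0 and $\rho$. Regard $P$ as a function of $T=kc$, the off-diagonal entry $w$ of $K$, and its diagonal entry $d$. By (3),
$$\partial_wP=\tfrac12T^2\partial_T^2P-\partial_dP,$$
and every derivative of bounded order that involves $d$ is $O(1/k)$. Since $\Lambda\to1$, we also have $\partial_T^nP\to(-1)^n/e$.

It follows that the derivatives of $P$ in $(T,w)$ converge to those of
$$F(T,w)=E\exp\big(-Te^{\sqrt wZ-w/2}\big)$$
at $(1,0)$, because $F$ satisfies $\partial_wF=\frac12T^2\partial_T^2F$ and $F(T,0)=e^{-T}$. As functions of $\rho$, the parameters $T,w,d$ converge, together with their first three derivatives, to $1/(1-\rho)$, $w(\rho)$ and $v$. Thus $\Delta'''\to(\ln L)'''(0)$.

The equation for $F$ gives, with $y=w/2$,
$$\ln F=-T+yT^2+y^2(T^2-2T^3)+\big(\tfrac23+O(T-1)\big)y^3+O(y^4).$$
Substituting $T=1/(1-\rho)$ and $y=\rho+b\rho^3$, we get $\ln L=-1+(b-\frac43)\rho^3+O(\rho^4)$. Together with (12), Taylor's formula yields
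$$\Delta(\rho)=-\rho^2\Big[\big(\tfrac12+o(1)\big)h+\big(\tfrac43-b+o(1)\big)\rho\Big].$$
Since $\rho\ge-h$ and $0<\frac43-b=\frac12-\frac1{150}$, the bracket is eventually positive. $\square$

The last line explains the cubic term in (2). Without it, the bound would fail for the uniform distribution on singletons, which has $\rho=-h$.

**Proof of Theorem 2.1:** By Lemmas 2.4 and 2.5, if $p_*$ is small enough, then
$$\max\Theta\le\tfrac32+\max_{j\ge3}(\ln M_j-\delta j)\qquad\text{for all }0<\delta\le p_*^2/8 .$$
The expansion
$$\ln M_j=-1-\sum_{n\ge1}\Big(\frac1n+\frac1{n+1}\Big)(j-1)^{-n}$$
shows that $\ln M_j$ is increasing and concave, with limit $-1$.

Choose $k_1$ so that $\delta_k=\ln M_{k+1}-\ln M_k\le p_*^2/8$ for all $k\ge k_1$. For $\delta=\delta_k$, the maximum over $j$ is attained at $j=k$. This proves the second inequality for $k\ge k_1$. For smaller $k$, add literals with marginal 0.

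In particular, $P\le1/e$ whenever $z=1$. Given any configuration, transfer the mass $1-z$ from $\emptyset$ equally to the singletons of $n$ new literals. As $n\to\infty$, their contribution to $\Lambda$ tends to $1-z$ in $L^2$. Hence $Pe^{-(1-z)}\le1/e$, which is the first inequality. $\square$

## 3 The Approximation Algorithm

### 3.1 The relaxation

We use a unit vector $\mathbf u_0$, a vector $\mathbf u_i$ for each literal $i$, and a variable $z_C$ for each clause $C$. Write $\bar\imath$ for the negation of $i$, and put $p_i=\mathbf u_0\cdot\mathbf u_i$ and $p_{ij}=\mathbf u_i\cdot\mathbf u_j$. Let $w_C$ be the weight of $C$, and let $(\gamma_k)$ be the profile in Theorem 1.1. The program is
$$\begin{array}{lll}\max&\sum_C\gamma_{|C|}\,w_C\,z_C\\ \text{s.t.}&\mathbf u_i+\mathbf u_{\bar\imath}=\mathbf u_0,\quad p_{i\bar\imath}=0,\quad p_{ij}\ge0&\text{for all literals }i,j,\\&z_C\le\sum_{i\in C}p_i-\sum_{ij\in T}p_{ij}&\text{for all }C\text{ and all spanning trees }T\text{ on }C,\\&0\le z_C\le1&\text{for all }C.\end{array}$$
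The constraints imply $p_{ii}=p_i$ and $p_{ij}\le\min\{p_i,p_j\}$.

Every assignment $x$ gives a feasible solution of value $\sum_k\gamma_kW_k(x)$, because $n\ge1$ true literals span at most $n-1$ edges of a tree. The tree constraints can be separated by finding a maximum spanning tree. So a feasible solution within any prescribed additive error of the optimum can be found in polynomial time; see also [6].

### 3.2 The algorithm

Fix $p_*\le\frac18$ small enough for Theorem 2.1. A literal is *light* if $p_i\le p_*$, *heavy* if its negation is light, and *medium* otherwise.

1. Solve the relaxation.
2. For the light literals with $p_i>0$, draw Gaussians $G_i$ with covariance (2). This is possible because $p_{ij}-p_ip_j$ is the Gram matrix of the vectors $\mathbf u_i-p_i\mathbf u_0$.
3. Given the Gaussians, set the variables independently. A light literal is false with probability $a\,\psi(c_iX_i)$, which is read as $a$ if $p_i=0$. A medium literal is true with probability $f^a(p_i)$.

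By (1), every literal is true with probability exactly $f^a(p_i)$. We absorb the errors of numerical computation into the term $\eta W$.

### 3.3 Analysis

The following lemma connects the relaxation to the configurations of Section 2.

**Lemma 3.1** Consider a set of light literals, and let $z'\le1$ satisfy $z'\le\sum p_i-\sum_{ij\in T}p_{ij}$ for all spanning trees $T$ on this set. Then $E\prod_i\psi(c_iX_i)\le P$ for some configuration with the same marginals and with $z\ge z'$.

**Proof:** Let $Q$ be $\sum p_i$ minus the maximum weight of a spanning tree. If $Q>1$, raise the $p_{ij}$ continuously toward $\min\{p_i,p_j\}$, where $Q$ would equal $\max p_i$, and stop when $Q=1$. Now $z'\le Q\le1$.

For $t>0$, consider the graph with vertices $\{i:p_i\ge t\}$ and edges $\{ij:p_{ij}\ge t\}$. Let $\mu(S)$ be the measure of the set of $t$ for which $S$ is a component of this graph. By Kruskal's algorithm, these masses sum to $Q$. Put $\mu(\emptyset)=1-Q$.

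This configuration has marginals $p_i$, and its pair probabilities are at least the original $p_{ij}$. The claim follows from the monotonicity in (3). $\square$

**Proof of Theorem 1.1:** It suffices to show that every clause $C$ of length $k$ is satisfied with probability at least $\gamma_kz$, where $z=z_C$. For $k=1$ this follows from $f^a(p)\ge ap$.

Put $\zeta=\min\{p_*^2/2,\ .01\}$. Choose $k_0\ge k_1$ such that $M_{k_0}\ge(1-\zeta)/e$, and let $M=M_{\max\{k,k_0\}}$. Note that $.35<M<.37$. We claim that
$$\Pr[C\text{ fails}]\le a^k\big(1-(1-M)z\big).\tag{13}$$
The right side is at most $1-(1-a^kM)z$, as one checks at $z=0$ and $z=1$. We consider three cases.

*Case 1: $C$ contains a heavy literal.* Given the Gaussians, every literal is false with probability at most $a$. For a heavy literal this follows from $\psi\ge\frac14$ and $1-a/4\le a$. One heavy literal is false with overall probability at most $1-a+ap_*\le a/4$. So $C$ fails with probability at most $a^k/4\le a^kM$.

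*Case 2: $C$ contains a medium literal and no heavy literal.* A medium literal satisfies
$$1-f^a(p)\le(1-\zeta)ae^{-p}.$$
On the first piece of $f^a$, this follows from $(1-p)e^p\le1-p^2/2$. On the other two pieces, $(1-f^a(p))e^p/a$ is largest at $p=1/(2a)$, where it equals $e^{1/(2a)}/(2a)<.99$ because $a\ge\frac89$.

Any spanning tree on the light literals of $C$ extends to one on $C$. So Lemma 3.1 applies to the light literals with $z'=z-\sum_{i\text{ medium}}p_i$. By the first bound of Theorem 2.1, $C$ fails with probability at most $a^k(1-\zeta)e^{-z}$. This function of $z$ is convex, and it satisfies (13) at $z=0$ and $z=1$.

*Case 3: All literals of $C$ are light.* By Lemma 3.1 and Theorem 2.1, $C$ fails with probability at most
$$a^k\min\{e^{-z},\ Me^{\frac32(1-z)}\}.$$
Use the first bound on $[0,.9]$ and the second on $[.9,1]$. Both are convex, so it is enough to check the endpoints. Only $z=.9$ needs attention, and there both $e^{-.9}$ and $Me^{.15}$ are at most $.1+.9M$.

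This proves (13). It remains to establish the guarantee $\gamma^a_k-\varepsilon$. For $k>1/\varepsilon$ it follows from (13), since $M\le1/e\le(1-1/k)^k+1/k$.

For $k\le1/\varepsilon$, let $s=\sum_{i\in C}p_i\le k$. The conditional probability that literal $i$ is false has mean $1-f^a(p_i)$ and standard deviation $O(\min\{p_i,p_*\})$. Expanding the product of these probabilities around their means shows that the success probability differs from that of independent rounding by $O_k(p_*s)$. If $p_*$ is chosen small enough in terms of $\varepsilon$, this is at most $\varepsilon\min\{1,s\}$. The theorem of Asano and Williamson quoted in Section 1 completes the proof, since $z\le\min\{1,s\}$. $\square$

## 4 Optimality

We use the following result of Mossel [17], in the form used in [2]. Let $\mu$ be a pairwise independent distribution on $\{0,1\}^k$ with full support. For every $\epsilon>0$ there are $d$ and $\tau>0$ with the following property. If all degree-$d$ influences of the functions $f_i:\{0,1\}^R\to[0,1]$ are at most $\tau$, then
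$$\Big|E\prod_if_i(y^i)-\prod_iEf_i(y^i)\Big|\le\epsilon\qquad\text{for }(y^1,\dots,y^k)\sim\mu^{\otimes R}.$$

**Proof of Theorem 1.2:** Let $h=1/(k-1)$. Let $\mu$ be the mixture of $\mu_k$, with weight $1-\epsilon$, and the product distribution with marginals $h$, with weight $\epsilon$. It is pairwise independent and has full support.

Take a bipartite unique game with $R$ labels and constraints $\pi_{uv}$. For each right vertex $v$ and each $y\in\{0,1\}^R$, introduce $\lceil k^2/\epsilon\rceil$ copies of a variable $(v,y)$. Generate a clause as follows.

- Choose a left vertex $u$ with probability proportional to its degree, and choose $k$ independent neighbors $v_1,\dots,v_k$.
- Choose $(y^1,\dots,y^k)\sim\mu^{\otimes R}$.
- Take the disjunction of independent random copies of the variables $(v_i,y^i\circ\pi_{uv_i})$.

Give each clause its probability as its weight. Discard the clauses with a repeated variable, which have total weight at most $\epsilon$.

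Put $t_0=a(1-h)$ and $\lambda=kt_0^{k-1}$. For each variable $x$, add the unit clause $\bar x$. Its weight is $\lambda$ times the probability that $x$ is the first variable of the random clause.

Suppose that some labeling satisfies all but an $\epsilon/k$ fraction of the game. Setting $(v,y)$ to the coordinate of $y$ given by the label of $v$ gives $W_1=\lambda(1-h)$ and $W_k\ge1-3\epsilon$. An algorithm with the assumed profile then has expected value at least $\lambda t_0+\gamma_k-O(\epsilon)$.

Suppose instead that the value of the game is sufficiently small, and fix any assignment. Let $f_u(y)$ be the probability that a random copy of $(v,y\circ\pi_{uv})$ is false, for a random neighbor $v$ of $u$. By the standard influence decoding [16, 2], all degree-$d$ influences of $f_u$ are at most $\tau$, except for an $\epsilon$ fraction of the $u$.

Let $t=E_uEf_u$. By Mossel's theorem and convexity, the random clause fails with probability at least $t^k-2\epsilon$. So the assignment has value at most
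$$\lambda t+1-t^k+2\epsilon\le\lambda t_0+1-t_0^k+2\epsilon .$$

Now $t_0^k=a^kM_k$. If $\gamma_k>1-a^kM_k$ and $\epsilon$ is small, the algorithm distinguishes the two cases with one-sided error. Under the UGC, this implies $RP=NP$. $\square$

**Proof of Corollary 1.3:** The upper bound is Theorem 1.2. For the lower bound, fix $\varepsilon$ in Theorem 1.1. Choose $a_0\in[\frac89,1)$ such that $a_0^{k_0+1}M_{k_0+1}\ge M_{k_0}$. For $a\ge a_0$, every $\gamma_k$ with $k\ge2$ in that theorem is at least $\Gamma(a)$. $\square$

**Proof of Corollary 1.4:** For large $k$, the root satisfies $\frac89<\alpha<1-\frac1k$. Take a rational $a$ just below $\alpha$. Since $M_{j+1}/M_j=1+O(j^{-2})$, the sequence $a^jM_j$ is decreasing for $j\ge k$. Theorem 1.1 therefore gives guarantee $a$ on unit clauses and at least $1-a^kM_k\ge\alpha$ on all other lengths in $K$. The additive error is harmless, because the optimum is at least $W/2$.

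Conversely, an $\alpha'$-approximation algorithm has guarantee $\alpha'$ on both lengths 1 and $k$. Theorem 1.2 then gives $\alpha'\le1-(\alpha')^kM_k$, that is, $\alpha'\le\alpha$. $\square$
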